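# ON THE UNIFORM CONVERGENCE OF FREQUENCIES TO PROBABILITIES IN $k$-WISE INDEPENDENT TRIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vapnik and Chervonenkis proved that, in independent trials, frequencies converge to probabilities uniformly over any class of events with growth function $O(r^n)$. For Borel families of events and $n\ge1$, we show that it suffices for every $k$ trials to be independent, where $k$ is any integer greater than $n$. No smaller $k$ suffices. For integer $n$ and a fixed deviation $\varepsilon<1/2$, the worst-case probability of exceeding $\varepsilon$ in $l$ trials has order $l^{-\min(k-n,\lfloor k/2\rfloor)}$, up to a logarithmic factor when $k$ is $2n-1$ or $2n$. The rate $l^{-1/2}$ is guaranteed exactly when $k\ge 2n+2$.

§ 1. **Introduction.** Bernoulli's theorem asks little of the trials: Chebyshev's proof uses only their pairwise independence. Vapnik and Chervonenkis [1, Theorem 2] made the convergence uniform over a class of events of polynomial growth, with an estimate valid for all distributions. Their proof permutes a double sample and uses the joint independence of all the trials. Independence is also assumed in Talagrand's bound [2], which gives the optimal order of the sample size, and in the recent refinements [3, 4]. Samples generated from a short random seed, however, are often only $k$-wise independent, with $k$ fixed.

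For a single event such samples are well understood [5]. Goodrich and Ramos [6] used them for classes of subsets of a finite set, with estimates that involve the size of that set. For a countable class of polynomial growth and a fixed distribution, pairwise independence gives uniform convergence, by the bracketing theorem of Adams and Nobel [7]. That argument gives no distribution-free rate, and we shall see that in general none exists.

In this note we find how much independence the theorem of [1] needs. For classes of dimension $d$, convergence is guaranteed exactly when $k\ge d+1$, and the rate $l^{-1/2}$ exactly when $k\ge2d+2$. We also show that the optimal order of the sample size at confidence $1-\eta$ is retained with $k$ of order $d+\ln(1/\eta)$, whatever the accuracy. We know of no earlier determination of these thresholds for general $d$. A one-dimensional analogue of the second is known: the maximum of a random walk has its usual order under four-wise independence, but not always under three-wise independence [8].

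§ 2. **Formulation of the problem.** Let $\mu$ be a probability measure on a standard Borel space $X$. Throughout, $S=\{A_\theta\}$ is a nonempty *Borel family*: $\theta$ ranges over a standard Borel space and $\{(x,\theta):x\in A_\theta\}$ is a Borel set. Every countable class of Borel sets is such a family. The assumption makes all the suprema below universally measurable.

A sample $x_1,\dots,x_l$, or an infinite sequence, is *$k$-wise independent* if each term has law $\mu$ and any $k$ or fewer terms are independent. Let $N(B)$ be the number of $i\le l$ with $x_i\in B$, and put

$$D(B)=N(B)-l\mu(B),\qquad \pi^{(l)}=\frac1l\sup_{A\in S}|D(A)|.$$

We seek estimates of $\pi^{(l)}$ that hold for all $\mu$ and all $k$-wise independent samples. We write $\|Z\|_k=(E|Z|^k)^{1/k}$. The positive constants $C,c$ may change from line to line.

§ 3. **Definitions and examples.** For $z=(z_1,\dots,z_r)$, the *trace* of $A$ on $z$ is the vector $A|z=(1_A(z_i))_{i\le r}$. Let $S|z$ be the set of traces of members of $S$. The *growth function* $m^S(r)$ is the largest possible size of $S|z$. The *dimension* of $S$ is the largest $r$ with $m^S(r)=2^r$. If the dimension is at most $d$, where $d\ge1$, then Sauer's lemma [9] gives

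$$m^S(r)\le\sum_{i\le d}\binom ri\le 2r^d,\qquad m^S(r)\le(er/d)^d\quad(r\ge d).$$

Our main hypothesis is that, for some real $n\ge1$,

$$m^S(r)\le Kr^n\qquad(r\ge1).\tag{1}$$

It bounds the dimension in terms of $K$ and $n$.

**Example 1.** Let $a_0,\dots,a_{k-1}$ be independent and uniform on $[0,1)$, and put $x_i=\sum_ja_ji^j \bmod 1$. This sequence is $k$-wise independent on the circle $\mathbb R/\mathbb Z$, because a nonsingular integer matrix, here a Vandermonde matrix, preserves the uniform measure on the torus. Similarly, the values at distinct points of a uniformly random polynomial of degree less than $k$ over a finite field $\mathbb F_q$ are uniform and $k$-wise independent [10].

In the next three examples $n$ is an integer.

**Example 2.** For $a\in[0,1)^n$, let $A_a$ be the countable subset

$$a_0+\mathbb Q+\mathbb Qa_1+\dots+\mathbb Qa_{n-1} \pmod 1$$

of the circle. It is the full preimage of an affine subspace of dimension less than $n$ in the rational vector space $\mathbb R/\mathbb Q$. Of any $n+1$ points of such a subspace, one lies in the affine hull of the others and cannot be separated from them. So the class $\{A_a\}$ has dimension at most $n$.

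**Example 3.** Let $S$ consist of the graphs in $\mathbb F_q^2$ of the polynomials of degree less than $n$. A graph is determined by any $n$ of its points, so the dimension is at most $n$.

**Example 4.** The half-spaces $\{z\in\mathbb R^n: a_1z_1+\dots+a_{n-1}z_{n-1}+z_n>b\}$ form a class of dimension $n$ [11].

We shall use the one-inclusion theorem of Haussler, Littlestone and Warmuth [12; see also 13]. It states that *if $V\subset\{0,1\}^r$ has dimension at most $d$, then the graph joining the vectors of $V$ that differ in exactly one coordinate has an orientation with all out-degrees at most $d$.*

Fix such an orientation for each $V$. Let $o_V(v,i)$ be $1$ if an edge in direction $i$ leaves $v$, and $0$ otherwise. For $V=S|z$ and $v=A|z$, put

$$w_A(z_1,\dots,z_r)=\frac1{r!}\sum_\sigma o_{\sigma V}(\sigma v,\sigma(r)),$$

where $\sigma$ runs over the permutations of the coordinates. These weights have three properties.

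(i) The number $w_A(z)$ lies in $[0,1]$, depends only on $S|z$ and $A|z$, and is symmetric in $z_1,\dots,z_{r-1}$.

(ii) Its average over all reorderings of $z$ is at most $d/r$.

(iii) If $A$ and $A'$ have the same trace on $z_1,\dots,z_{r-1}$ and $z_r\in A\triangle A'$, then $w_A(z)+w_{A'}(z)=1$.

§ 4. **A reduction to finite classes.** The following theorem replaces the double-sample lemma of [1].

**Theorem 1.** *Let $S$ have dimension at most $d$, and let $1\le k\le l$. For each $\mu$ there is a subclass $S^*\subset S$ of at most $m^S(2l)$ events such that every $k$-wise independent sample satisfies*

$$\|l\pi^{(l)}\|_k\le\Big\|\max_{A\in S^*}|D(A)|\Big\|_k+36(d+k)\,m^S(6l)^{1/k}.$$

The idea is to predict each event from its trace on an auxiliary sample, and to count the $k$-tuples of trials at all of which some prediction fails. The expectation of this count involves only $k$ trials at a time. A related count of $k$-tuples against traces underlies Matoušek's fractional Helly theorem [14].

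For $y=(y_1,\dots,y_{2l})$ define

$$e_A(x)=\frac1l\sum_{r=l+1}^{2l}w_A(y_1,\dots,y_{r-1},x).$$

We need a lemma, which is a form of the argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [15].

**Lemma 1.** *If $y_1,\dots,y_{2l}$ are independent with any common law $\zeta$, then $\|\int e_A\,d\zeta\|_k\le(2d+4k)/l$ for each $A\in S$.*

*Proof.* Put $I_r=w_A(y_1,\dots,y_r)$ and $p_r=E(I_r\mid y_1,\dots,y_{r-1})$. Sums and products below run over $l<r\le2l$. Let $T=\sum p_r=l\int e_A\,d\zeta$.

The variables $I_s$ with $s>r$ are symmetric in $y_1,\dots,y_r$. Applying (ii) successively for $r=l+1,l+2,\dots$ therefore gives

$$E\prod(1+I_r)\le(1+d/l)^l\le e^d.$$

Since $(1+I_r)^{-1}\le1-I_r/2$, the conditional expectation of $(1+I_r)^{-1}$ given the past is at most $e^{-p_r/2}$. Hence

$$E\Big[e^{T/2}\prod(1+I_r)^{-1}\Big]\le1.$$

The Cauchy–Schwarz inequality gives $Ee^{T/4}\le e^{d/2}$. Thus $P(T>2d+4s)\le e^{-s}$ for $s\ge0$, and $\|T\|_k\le2d+4(k!)^{1/k}\le 2d+4k$. ∎

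*Proof of Theorem 1.* Put

$$\Phi(y)=\int\sup_{A\in S}\prod_{j=1}^ke_A(\xi_j)\,d\mu(\xi_1)\cdots d\mu(\xi_k).$$

We first find a $y$ for which $\Phi(y)$ is small. Let $z_1,\dots,z_{6l}$ be independent with law $\mu$. Independently of them, draw indices $a_1,\dots,a_{2l},b_1,\dots,b_k$ independently and uniformly from $\{1,\dots,6l\}$. Set $y_i=z_{a_i}$ and $\xi_j=z_{b_j}$.

Given $z$, the points $y_i,\xi_j$ are independent draws from the empirical law of $z$, and $e_A(\xi_j)$ depends on $A$ only through $A|z$. Bounding the supremum by the sum over traces and applying Lemma 1, we obtain

$$E\sup_A\prod_je_A(\xi_j)\le m^S(6l)\Big(\frac{2d+4k}l\Big)^k.$$

On the other hand, condition on the $a_i$. With probability at least $2^{-k}$, the $b_j$ are distinct and differ from all the $a_i$. For every such choice of indices, $\xi$ has law $\mu^k$ and is independent of $y$. So the left side above is at least $2^{-k}E\Phi(y)$. We may therefore fix $y$ with

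$$l^k\Phi(y)\le m^S(6l)(4d+8k)^k.$$

Now take a $k$-wise independent sample, and put $R=\sup_A\sum_{i\le l}e_A(x_i)$. If numbers $t_1,\dots,t_l\in[0,1]$ have sum $s$, then the sum of $t_{i_1}\cdots t_{i_k}$ over ordered tuples of distinct indices is at least $(s-k)_+^k$. This follows by summing over one index at a time. Consequently

$$E(R-k)_+^k\le\sum_{i_1,\dots,i_k\ \mathrm{distinct}}E\sup_A\prod_je_A(x_{i_j})\le l^k\Phi(y),$$

and so $\|R\|_k\le9(d+k)\,m^S(6l)^{1/k}$.

Let $S^*$ contain one event for each trace on $y$, and let $A^*\in S^*$ have the same trace as $A$. By (iii), $1_{A\triangle A^*}\le e_A+e_{A^*}$, whence $N(A\triangle A^*)\le2R$. Taking expectations gives $l\mu(A\triangle A^*)\le2ER$. Thus $|D(A)-D(A^*)|\le2R+2ER$ for every $A$, and the theorem follows. ∎

§ 5. **Sufficient conditions for uniform convergence under limited independence.** Put

$$\gamma=\min\big(k-n,\lfloor k/2\rfloor\big).$$

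Let $\Lambda_l=\ln^k(el)$ if $n=\lceil k/2\rceil$, and $\Lambda_l=1$ otherwise. Our main result is the following.

**Theorem 2.** *Suppose that (1) holds and that $k>n$ is an integer. For every $\mu$, every $k$-wise independent sample and every $\varepsilon>0$,*

$$P(\pi^{(l)}>\varepsilon)\le\varepsilon^{-k}E(\pi^{(l)})^k\le C\Lambda_l\,\varepsilon^{-k}l^{-\gamma},\tag{*}$$

*where $C$ depends only on $K,n,k$. For every infinite $k$-wise independent sequence, $\pi^{(l)}\to0$ with probability one.*

With somewhat more independence the constants become absolute.

**Theorem 3.** *Let $S$ have dimension at most $d$, where $d\ge1$, and let $u\ge2d$ be an integer. For every $\mu$ and every $2u$-wise independent sample,*

$$P\left(\pi^{(l)}>\sqrt{\frac u{2l}}+C\sqrt{\frac dl}+C\Big(\frac ul\Big)^{3/4}\right)\le e^{-u},$$

*where $C$ is an absolute constant.*

By the central limit theorem, the coefficient of the first term cannot be reduced, even for one event and independent trials.

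The proofs use two lemmas. The first is a form of Haussler's packing lemma [13].

**Lemma 2.** *Let $S$ have dimension at most $d$, and let $0<p\le1$. A finite subclass whose distinct members satisfy $\mu(A\triangle A')>p$ has at most $2m^S(\lceil4d/p\rceil)$ members.*

*Proof.* Let $r=\lceil4d/p\rceil$, and draw $z_1,\dots,z_{r-1}$ independently from $\mu$. By (ii), the quantity $\int w_A(z_1,\dots,z_{r-1},x)\,d\mu(x)$ has mean at most $p/4$. So for some choice of the $z_i$ it is at most $p/2$ for at least half of the subclass. By (iii), these members have different traces on $z_1,\dots,z_{r-1}$. ∎

**Lemma 3.** *For a $k$-wise independent sample with $k\ge2$, put $b(p)=\sup_{\mu(B)\le p}\|D(B)\|_k$. Then*

$$b(p)^k\le C_k(1+lp)^{\lceil k/2\rceil}.\tag{2}$$

*If $k$ is even, then also*

$$b(p)\le C\big(\sqrt{klp}+k\big),\qquad b(1)^k\le2\Big(\frac{kl}{4e}\Big)^{k/2},\tag{3}$$

*with an absolute constant $C$.*

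*Proof.* Polynomials of degree at most $k$ in $D=D(B)$ have the same expectation as in independent trials. For independent trials and any $k$, Bernstein's inequality gives $\|D\|_k\le C(\sqrt{klp}+k)$. This proves the first part of (3), and also (2) for even $k$.

For the second part of (3), again compute with independent trials. Combine Hoeffding's bound $Ee^{\pm tD}\le e^{t^2l/8}$ with $|x|^k\le(k/(et))^ke^{t|x|}$, at $t=2\sqrt{k/l}$.

For odd $k$, the inequality $D\ge-lp$ gives $|D|^k\le D^k+2lp\,D^{k-1}$. The right side is a polynomial of degree $k$, and its expectation is at most $C_k(1+lp)^{(k+1)/2}$. ∎

*Proof of Theorems 2 and 3.* In Theorem 3 put $k=2u$. Both inequalities are trivial for $l<k$ if $C$ is large, so assume $l\ge k$. We apply chaining in $L^k$, as in Pisier [16], to the finite class $S^*$ of Theorem 1.

Let $S_j\subset S^*$ be maximal among the subclasses with pairwise distances $\mu(A\triangle A')>2^{-j}$. By Lemma 2, $|S_j|\le2m^S(4d2^j)$. Fix integers $0\le j_0\le J$. Join each member of $S^*$ to a nearest member of $S_J$. For $j_0<j\le J$, join each member of $S_j$ to a nearest member of $S_{j-1}$.

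A pair $A,A'$ at distance at most $p$ satisfies

$$\|D(A)-D(A')\|_k=\|D(A\setminus A')-D(A'\setminus A)\|_k\le2b(p).$$

The $L^k$ norm of a maximum of $M$ variables is at most $M^{1/k}$ times the largest of their norms. Together with Theorem 1, this gives

$$\|l\pi^{(l)}\|_k\le|S_{j_0}|^{1/k}b(1)+2\sum_{j=j_0+1}^J|S_j|^{1/k}b(2^{1-j})+m^S(6l)^{1/k}\big(2b(2^{-J})+36(d+k)\big).\tag{4}$$

*For Theorem 2*, take $j_0=0$ and $2^{J-1}<l\le2^J$, and write $\kappa=\lceil k/2\rceil$. By (1) and (2),

$$\|l\pi^{(l)}\|_k\le Cl^{\kappa/k}\sum_{j=0}^J2^{j(n-\kappa)/k}+Cl^{n/k}\le C\Lambda_l^{1/k}\,l^{\max(n,\kappa)/k}.$$

Since $k-\max(n,\kappa)=\gamma$, this proves (*).

For an infinite sequence, put $l_j=\lceil j^{2/\gamma}\rceil$. By (*) and the Borel–Cantelli lemma, $\pi^{(l_j)}\to0$ with probability one. For $l_j\le l\le l_{j+1}$ we have $l\pi^{(l)}\le l_j\pi^{(l_j)}+l-l_j$. Since $l_{j+1}/l_j\to1$, Theorem 2 follows.

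*For Theorem 3*, choose $J$ and $j_0$ by

$$2^{-J}\le k/l<2^{1-J},\qquad 2^{-j_0}\le\max(d/k,\,k/l)<2^{1-j_0}.$$

Here $d/k\le1/4$, $2^{j_0}\le2k/d$ and $|S_j|\le2(4e2^j)^d$. Therefore

$$(2|S_{j_0}|)^{1/k}\le(Ck/d)^{d/k}\le1+C\sqrt{d/k},$$

$$|S_j|^{1/k}\le C2^{(j-j_0)/4}\quad(j\ge j_0),\qquad m^S(6l)^{1/k}\le C(l/k)^{1/4}.$$

By (3), $b(2^{1-j})\le C\sqrt{kl2^{-j}}$ for $j\le J$. So the sum in (4) is at most $C\sqrt{kl2^{-j_0}}\le C(\sqrt{dl}+k)$. The last term of (4) is at most $Ck(l/k)^{1/4}$. Altogether,

$$\|\pi^{(l)}\|_k\le\sqrt{\frac k{4el}}+C\sqrt{\frac dl}+C\Big(\frac kl\Big)^{3/4}.$$

By Markov's inequality, $\pi^{(l)}$ exceeds $\sqrt e$ times the right side with probability at most $e^{-k/2}=e^{-u}$. ∎

By Theorem 2, for any given class of dimension $d\ge1$ on the circle, the sequence of Example 1 with $d+1$ random coefficients gives uniform convergence with probability one.

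The theorems also bound the sample size that ensures $P(\pi^{(l)}>\varepsilon)\le\eta$, for $\varepsilon,\eta\in(0,1)$. With $u=\max(2d,\lceil\ln(1/\eta)\rceil)$, Theorem 3 shows that

$$l\ge C\,\frac{d+\ln(1/\eta)}{\varepsilon^2}$$

suffices for $2u$-wise independent trials. This is the optimal order for independent trials, and the independence required does not depend on $\varepsilon$. At the other extreme, let $n\ge3$ be an integer and $k=n+1$. Then (*) shows that it suffices to take

$$l\ge\frac{C(K,n)}{\eta\,\varepsilon^{n+1}}.\tag{5}$$

§ 6. **Necessity of the conditions and exactness of the estimates.** Let $n\ge1$ now be an integer. Denote by $F_{n,k}(l,\varepsilon)$ the supremum of $P(\pi^{(l)}>\varepsilon)$ over all classes of dimension at most $n$, all measures and all $k$-wise independent samples. These classes satisfy (1) with $K=2$.

**Theorem 4.** *The following statements hold, with $c>0$ depending only on $n$ and $k$.*

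(a) *There are a class of dimension at most $n$, a measure and an infinite $n$-wise independent sequence for which $\pi^{(l)}=1$ for all $l$.*

(b) *If $k\ge n$ and $0<\varepsilon<1/2$, then $F_{n,k}(l,\varepsilon)\ge c\,l^{-\gamma}$.*

(c) *If $0<\varepsilon<1/2$, then $F_{n,n+1}(l,\varepsilon)\ge c\min\big(1,\ l^{-1}\varepsilon^{-n-1}\big)$.*

(d) *For every $M\ge1$ and all sufficiently large $l$, $F_{n,2n+1}(l,M/\sqrt l)\ge1/10$.*

*The bounds in (b) and (c) are attained with finite classes. In (d), one class and one measure serve for all $M$ and $l$.*

*Proof of (a).* The sequence of Example 1 with $k=n$ lies entirely in the set $A_a$ of Example 2, which has measure zero.

*Proof of (b).* Take the class of Example 3, with a prime $q\in[8l,16l]$ and the uniform measure. Each event has probability $1/q$.

Draw the abscissas of the $l$ points independently and uniformly. Let $I$ be the set of indices at which an abscissa appears for the first time. Then $E(l-|I|)\le l^2/(2q)\le l/16$, so $|I|\ge3l/4$ with probability at least $3/4$. Give the points outside $I$ uniform ordinates, independent of everything else. The sample is then $k$-wise independent provided that, given the abscissas, the ordinates on $I$ are uniform and $k$-wise independent.

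Let these ordinates be the values of a uniformly random polynomial of degree less than $k$. With probability $q^{n-k}$ its degree is less than $n$. If also $|I|\ge3l/4$, then $\pi^{(l)}\ge3/4-1/q>1/2$. Hence $F_{n,k}(l,\varepsilon)\ge c\,l^{n-k}$.

Next, Alon, Babai and Itai [17] constructed, whenever $2t+1\le2^s-1$, a uniform probability space of $2^{st+1}$ points that carries $2^s-1$ fair bits which are $(2t+1)$-wise independent. Take $t=\lfloor k/2\rfloor$ and the least $s$ with $2^s>\max(l,k+1)$, and keep $l$ of the bits. After complementing some of them, all the bits equal $1$ at one point of the space. For the single event $\{1\}$ this gives $\pi^{(l)}=1/2$ with probability at least $c\,l^{-\lfloor k/2\rfloor}$. The two bounds prove (b).

*Proof of (c).* Keep the class of graphs, the abscissas and the set $I$. If $|I|<3l/4$, use independent uniform ordinates. Otherwise put $t=\lfloor\varepsilon l+l/q\rfloor+1\le|I|$, and consider two rules for the ordinates on $I$.

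1. Choose a uniformly random subset of $I$ of size $t$. Use on it a uniformly random polynomial of degree less than $n$, and use independent uniform values elsewhere.
2. Use on all of $I$ a uniformly random polynomial of degree exactly $n$.

Under rule 1, $\pi^{(l)}\ge t/l-1/q>\varepsilon$. If $t\le n$, rule 1 gives independent ordinates, and we use it alone.

Suppose $t>n$. Then $\varepsilon l\ge7/8$, so $t\le3\varepsilon l$. Fix $n+1$ indices in $I$. They all belong to the random subset with a probability $\tau\le(t/|I|)^{n+1}\le(4\varepsilon)^{n+1}$, which does not depend on the indices. Let $U$ be the uniform law on their ordinates, and $U_0$ the law given by a random polynomial of degree less than $n$. The two rules give, respectively, the laws

$$U+\tau(U_0-U)\qquad\text{and}\qquad U-\frac{U_0-U}{q-1}.$$

The second formula holds because a random polynomial of degree at most $n$ gives $U$, and its coefficient of degree $n$ vanishes with probability $1/q$.

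Use rule 1 with probability $1/(1+\tau(q-1))$, and rule 2 otherwise. The mixture is exactly $U$, so the sample is $(n+1)$-wise independent. This proves (c).

For (d) we pass through a moment problem, in the spirit of [18].

**Lemma 4.** (i) *For every $T\ge1$ there is a bounded symmetric variable $Z$ that has the standard Gaussian moments up to order $2n+1$ and satisfies $P(|Z|=T)\ge c_nT^{-2n}$.*

(ii) *Fix a finite Borel partition of $X$, and discard its null cells. Let $H\subset L^2(\mu)$ be the space of functions of mean zero that are constant on the cells. Associate with a sample the element*

$$h_l=\sum_B\frac{D(B)}{\sqrt l\,\mu(B)}\,1_B\in H,$$

*where $B$ runs over the cells. Suppose a random element $W$ of $H$ has the standard Gaussian moments up to order $k$. Then there are $k$-wise independent samples, one for each $l$, such that $\liminf_l P(h_l\in O)\ge\frac12P(W\in O)$ for every open $O\subset H$.*

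*Proof.* On a Euclidean space, let $\mathbf m(h)$ be the vector of all monomials of degrees $1,\dots,k$ in the coordinates of $h$. Let $\mathbf g$ be its mean under the standard Gaussian law. The point $\mathbf g$ is interior to the convex hull of the range of $\mathbf m$. Otherwise a separating hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. Hence $\mathbf g$ is interior to the convex hull of finitely many points $\mathbf m(v_j)$.

For (i), work on the line with $k=2n$, and put $\theta=c_nT^{-2n}$. If $c_n$ is small, then $(\mathbf g-\theta\,\mathbf m(T))/(1-\theta)$ lies in this hull. So some finitely supported law has mass at least $\theta$ at $T$ and Gaussian moments up to order $2n$. Multiplying by an independent fair sign gives $Z$.

For (ii), let $[h]_l$ be a point nearest to $h$ among the possible values of $h_l$. Then $[h]_l\to h$ and $\|[h]_l\|\le2\|h\|+O(1)$. By dominated convergence, $E\mathbf m([W]_l)\to\mathbf g$. Let $\mathbf g_l$ be the value of $E\mathbf m(h_l)$ in independent trials. The central limit theorem, with convergence of moments, gives $\mathbf g_l\to\mathbf g$.

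For large $l$, the point $2\mathbf g_l-E\mathbf m([W]_l)$ therefore lies in the convex hull of the points $\mathbf m([v_j]_l)$. Mix the corresponding law equally with the law of $[W]_l$. The result is a law for the counts $N(B)$ that has the multinomial moments up to order $k$.

Given the counts, arrange the cell labels in uniformly random order, and draw each point independently from $\mu$ conditioned on its cell. The conditional probability of prescribed labels at $k$ prescribed positions is a polynomial of degree at most $k$ in the counts. Its expectation is thus the same as in independent trials, so the sample is $k$-wise independent. The bound for $O$ follows from $[W]_l\to W$. ∎

*Proof of (d).* Take the half-spaces of Example 4. Let $\mu$ be the product of $n$ Fejér laws, with characteristic function $\prod_j(1-|\xi_j|)_+$. Two exponentials $e^{i\xi\cdot z}$ are orthogonal in $L^2(\mu)$ whenever their frequencies differ by at least $1$ in some coordinate.

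Write $s_a(z)=a_1z_1+\dots+a_{n-1}z_{n-1}+z_n$. For

$$q=2,4,8,\dots,\qquad a\in\{0,\tfrac1q,\dots,\tfrac{q-1}q\}^{n-1},\qquad b\in\tfrac{2\pi}q\mathbb Z\cap[0,1],$$

put

$$f_{q,a,b}=\sqrt{2/q}\sum_{\omega=q}^{2q-1}\sin\omega(s_a-b).$$

The frequencies $\pm\omega(a,1)$ that occur are separated in the above sense, both from one another and from $0$. Also $\sum_{\omega=q}^{2q-1}\cos\omega(b-b')=0$ for $b\ne b'$. Hence these functions are orthonormal and have mean zero. There are at least $q^n/7$ of them for each $q$.

The characteristic function $\varphi_a$ of $s_a$ lies between $(1-|t|)_+^n$ and $(1-|t|)_+$. Apply Fourier inversion to the density of $s_a$, inserting a factor $e^{-\delta(s_a-b)}$ and letting $\delta\downarrow0$. For $\omega\ge2$ and $0\le b\le1$ this gives

$$\int_{\{s_a>b\}}\sin\omega(s_a-b)\,d\mu=\frac1{2\pi}\int_{-1}^1\varphi_a(t)\cos(tb)\,\frac{\omega}{\omega^2-t^2}\,dt\ge\frac c\omega.$$

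So the integral of $f_{q,a,b}$ over $\{s_a>b\}$ is at least $cq^{-1/2}$. Enumerate the functions as $f_i$ and the corresponding half-spaces as $A_i$. The numbers $\beta_i=\int_{A_i}f_i\,d\mu$ lie in $(0,1]$. Each $q$ contributes at least a constant to $\sum_i\beta_i^{2n}$, so this sum diverges.

Take independent variables $Z_i$ from Lemma 4(i), with $T=2M/\beta_i$. By the divergence, we can keep finitely many indices so that $\max_i\beta_i|Z_i|\ge2M$ with probability at least $1/2$. Form $H$ from the partition generated by the retained sets $A_i$. Let $f_i'$ be the orthogonal projection of $f_i$ onto $H$. Then $\langle f_i',1_{A_i}\rangle=\beta_i$, and by Bessel's inequality the operator $\mathrm{Id}-\sum_if_i'\otimes f_i'$ is nonnegative on $H$.

Let $G$ be an independent centred Gaussian element with this covariance, and put

$$W=G+\sum_iZ_if_i'.$$

Then $W$ has the standard Gaussian moments up to order $2n+1$.

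The variable $\langle W,1_{A_i}\rangle$ is $\beta_iZ_i$ plus terms that do not involve $Z_i$. Condition on all the $|Z_j|$, and choose an $i$ with $\beta_i|Z_i|\ge2M$ if there is one. At least one of the two signs of $Z_i$ gives $|\langle W,1_{A_i}\rangle|\ge2M$. Hence $W$ belongs with probability at least $1/4$ to the open set

$$O=\{h\in H:\max_i|\langle h,1_{A_i}\rangle|>M\}.$$

Since $\langle h_l,1_{A_i}\rangle=D(A_i)/\sqrt l$, Lemma 4(ii) gives $(2n+1)$-wise independent samples with $\liminf_l P(\pi^{(l)}>M/\sqrt l)\ge1/8$. This proves (d). ∎

Theorems 2 and 4 together give the following conditions. Consider all classes of dimension at most $n$, or all classes that satisfy (1) with a given $K\ge2$ and integer $n\ge1$.

- *Uniform convergence with probability one holds for all these classes, all measures and all $k$-wise independent sequences if and only if $k\ge n+1$.*
- *A distribution-free bound $E\pi^{(l)}=O(l^{-1/2})$ holds for all these classes and all $k$-wise independent samples if and only if $k\ge2n+2$.* Sufficiency is (*) with $k=2n+2$.

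For fixed $\varepsilon<1/2$, the order in $l$ of (*) is exact, apart from the factor $\Lambda_l$ at $k=2n-1$ and $k=2n$. For $k=n+1$ and $n\ge3$, the sample size (5) is exact up to a constant whenever $\varepsilon<1/2$ and $\eta$ is smaller than a constant depending on $n$.

We have not determined the exact logarithmic factors. Nor have we determined the worst-case order of $E\pi^{(l)}$ for $n+1<k<2n$, where (*) gives only an upper bound.
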